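# A short convergence proof for proximal-based decomposition methods for monotone variational inequalities with separable structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan combined four proximal-based decomposition methods with four updating rules, one exact and three inexact, for monotone variational inequalities with separable structure. We give a single short proof of their convergence theorem. The assumptions are that a solution exists, that their condition on the proximal parameters holds, and that the operators are continuous or the exact subproblems are always solvable. Every updating rule minimizes a quadratic function of the same form, and one contraction inequality follows by evaluating this function at the new iterate and at a solution. The four parameter restrictions also reduce to one formula. The argument needs neither lower bounds on the step sizes nor the extra restriction on the error tolerance used to obtain them.

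**Keywords:** Variational inequality, proximal point algorithm, decomposition, relative error, contraction.

## 1 Introduction

Let $\mathcal X\subset\Re^{n_1}$ and $\mathcal Y\subset\Re^{n_2}$ be nonempty closed convex sets, and let $f:\mathcal X\to\Re^{n_1}$ and $g:\mathcal Y\to\Re^{n_2}$ be monotone. Suppose that $x\in\mathcal X$ and $y\in\mathcal Y$ are coupled only by the constraint $Ax+By=b\in\Re^m$. With a multiplier $\lambda$ for this constraint, the associated variational inequality (VI) is

$$u^*\in\Omega,\qquad (w-u^*)^TF(u^*)\ge 0,\quad\forall w\in\Omega, \tag{1.1}$$

where $\Omega=\mathcal X\times\mathcal Y\times\Re^m\subset\Re^n$, $n=n_1+n_2+m$, and

$$u=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}.$$

The operator $F$ is monotone, because its coupling part is skew-symmetric. Every solution satisfies $Ax^*+By^*=b$.

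The proximal point algorithm (PPA) [14] applied to (1.1) leaves $x$ and $y$ coupled. Decomposition methods separate them, either in parallel [3] or in alternating order [5]. He and Yuan [8] placed two methods of each kind in one framework and proved the convergence of four algorithms built on it. Algorithm 1 is exact, and Algorithm 2 allows square-summable relative errors. Algorithms 3 and 4 allow a constant relative error and add a correction step. Their analysis treats the methods one by one and then the algorithms one by one, in ten lemmas and eight theorems.

Shorter arguments are known for parts of this picture. Becker [1] identified the method of [3] with a PPA in a modified norm, and Lu and Yang [9] used the same viewpoint for ergodic rates; see also [15] for a unified treatment of convex minimization. This viewpoint explains the exact iteration. It does not directly give Algorithms 2–4, whose error criteria and corrections use other norms. Hybrid proximal methods [17, 16, 11] handle relative errors by an extragradient step or a projection onto a separating half-space. Algorithm 3 is of this type, but Algorithm 2 makes no correction and Algorithm 4 projects onto $\Omega$. Pairs of correction directions with a common step size, as in Algorithms 3 and 4, are studied in [7, 6].

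Our aim is to prove the whole theorem of [8] at once. We write every new iterate as the minimizer of a quadratic function $\Psi$ over a convex set containing the solutions. Then

$$\|u^{k+1}-u^*\|_W^2\le\Psi(u^*)-\Psi(u^{k+1}),$$

where $2W$ is the Hessian of $\Psi$. Monotonicity bounds the first value, and the second is the optimal value of a quadratic program, which is easy to bound from below. In this way one lemma replaces the ten lemmas of [8], and the projected correction needs no separate calculation. The four methods are likewise described by two binary parameters, so their proximal parameters are analyzed only once.

The ingredients are classical. The displayed inequality is the three-point property of proximal steps [2], used for extragradient steps in [13]. The lower bound that we obtain for Algorithms 3 and 4 is the one found in [6, 8], and square-summable relative errors appear in [4]. For Algorithm 1 alone, our argument is the usual PPA computation. Our contribution is the common proof. We know of no earlier proof other than that of [8] which covers all four algorithms.

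Section 2 states the framework, Section 3 treats the proximal parameters, Section 4 proves convergence, and Section 5 concludes. No result from the cited papers is used in the proofs.

Throughout, $\|v\|_W^2=v^TWv$, and we make the following assumptions.

- **(A1)** The solution set $\Omega^*$ of (1.1) is nonempty.
- **(A2)** Either $f$ and $g$ are continuous, or the subproblems (2.1) below, with zero errors, are solvable for every $u^k\in\Omega$.

Solvability is the standing assumption of [8], while the passage to the limit there uses continuity. We cover both.

## 2 The framework of proximal-based decomposition methods

Fix $r,s,\beta>0$. Given $u^k\in\Re^n$, the point $\tilde u^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k)\in\Omega$ satisfies

$$(x-\tilde x^k)^T\{f(\tilde x^k)-A^Tp_x+r(\tilde x^k-x^k)-\xi_x^k\}\ge0,\quad\forall x\in\mathcal X, \tag{2.1a}$$

$$(y-\tilde y^k)^T\{g(\tilde y^k)-B^Tp_y+s(\tilde y^k-y^k)-\xi_y^k\}\ge0,\quad\forall y\in\mathcal Y, \tag{2.1b}$$

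$$\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+B\tilde y^k-b). \tag{2.1c}$$

Here $\xi^k=(\xi_x^k,\xi_y^k,0)$ is the error. With $p(x,y)=\lambda^k-\beta(Ax+By-b)$, the two parallel methods (PDM) and the two alternating methods (ADM) are listed in Table 1. We label them by $\theta$, which is 1 for a parallel method, and $\omega$, which is 1 when each subproblem freezes its own variable in $p$.

**Table 1.** The four methods

| Method | $p_x$ | $p_y$ | $\theta$ | $\omega$ |
|---|---|---|---|---|
| PDM1 | $p(x^k,y^k)$ | $p(x^k,y^k)$ | 1 | 1 |
| PDM2 | $p(\tilde x^k,y^k)$ | $p(x^k,\tilde y^k)$ | 1 | 0 |
| ADM1 | $p(x^k,y^k)$ | $p(\tilde x^k,y^k)$ | 0 | 1 |
| ADM2 | $p(\tilde x^k,y^k)$ | $p(\tilde x^k,\tilde y^k)$ | 0 | 0 |

(For ADM2, formula (2.5a) of [8] has $\tilde y^k$ in $p_x$. Formula (1.10a) and Table 1 there show that $y^k$ is meant.)

Put $e^k=u^k-\tilde u^k=(e_x,e_y,e_\lambda)$ and $h^k=\theta Ae_x+Be_y$. By (2.1c), $p(x,y)=\tilde\lambda^k-\beta A(x-\tilde x^k)-\beta B(y-\tilde y^k)$. Hence, in all four cases,

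$$p_x=\tilde\lambda^k-\beta h^k+(\theta-\omega)\beta Ae_x,\qquad p_y=\tilde\lambda^k-\beta h^k+(1-\omega)\beta Be_y .$$

Define

$$G_x=rI+(\theta-\omega)\beta A^TA,\qquad G_y=sI+(1-\omega)\beta B^TB,$$

$$G=\operatorname{diag}(G_x,\,G_y,\,\beta^{-1}I),\qquad \eta^k=\beta\,(A^Th^k,\;B^Th^k,\;0).$$

These are the matrix $G$ and the vector $\eta$ of [8, Table 1]. Substituting $p_x$ and $p_y$ into (2.1) gives

$$(w-\tilde u^k)^Tq^k\ge(w-\tilde u^k)^Td^k,\quad\forall w\in\Omega, \tag{2.2}$$

where

$$q^k=F(\tilde u^k)+\eta^k,\qquad d^k=Ge^k+\xi^k.$$

For $u^*\in\Omega^*$ we have $\beta A(\tilde x^k-x^*)+\beta B(\tilde y^k-y^*)=e_\lambda$. Thus the number

$$\sigma_k:=(\tilde u^k-u^*)^T\eta^k=e_\lambda^Th^k \tag{2.3}$$

does not depend on $u^*$. The hypothesis of the convergence theorem of [8] is the following.

**Condition.** The matrix $G$ is positive definite, and there is $\mu\in[0,1)$ such that

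$$|\sigma_k|\le\frac{\mu}{2}\|e^k\|_G^2\quad\text{for all }k. \tag{2.4}$$

The errors are subject to one of two criteria (note that $\|\xi\|_{G^{-1}}=\|G^{-1}\xi\|_G$):

$$\|\xi^k\|_{G^{-1}}\le\sqrt{\tfrac{1-\mu}{2}}\;\nu_k\|e^k\|_G,\qquad \nu_k\ge0,\quad\sum_{k}\nu_k^2<\infty; \tag{2.5}$$

$$\|\xi^k\|_{G^{-1}}\le\frac{\nu}{2}\|e^k\|_G,\qquad\nu\in(0,1). \tag{2.6}$$

Let $\gamma\in(0,2)$ and $\varphi_k=\sigma_k+(e^k)^Td^k$, and let $P_\Omega$ be the Euclidean projection onto $\Omega$. The algorithms are as follows.

**Algorithm 1.** Take $\xi^k=0$ and set $u^{k+1}=\tilde u^k$.

**Algorithm 2.** Impose (2.5) and set $u^{k+1}=\tilde u^k$.

**Algorithm 3.** Impose (2.6) and set $u^{k+1}=u^k-\alpha_kG^{-1}d^k$, where $\alpha_k=\gamma\varphi_k/\|d^k\|_{G^{-1}}^2$.

**Algorithm 4.** Impose (2.6) and set $u^{k+1}=P_\Omega(u^k-\alpha_kq^k)$, where $\alpha_k=\gamma\varphi_k/\|d^k\|^2$.

If $e^k=0$, then $\xi^k=\eta^k=0$, so $u^k\in\Omega^*$ by (2.2) and the iteration stops. We therefore assume $e^k\ne0$ for all $k$. Then (2.4) and (2.6) give

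$$\varphi_k\ge\frac{2-\mu-\nu}{2}\|e^k\|_G^2>0,\qquad 0<\|d^k\|_{G^{-1}}\le\frac{2+\nu}{2}\|e^k\|_G . \tag{2.7}$$

In particular, the step sizes of Algorithms 3 and 4 are well defined and positive.

## 3 The choice of the proximal parameters

One rule guarantees the Condition for all four methods. Write $t_A=\beta\|A^TA\|$ and $t_B=\beta\|B^TB\|$.

**Theorem 3.1** *If*

$$r>(\theta+\omega)\,t_A\qquad\text{and}\qquad s>(\theta+\omega)\,t_B, \tag{3.1}$$

*then the Condition holds with*

$$\mu^2=\max\left\{\frac{2\theta\, t_A}{r+(\theta-\omega)t_A},\ \frac{(1+\theta)\,t_B}{s+(1-\omega)t_B}\right\}<1. \tag{3.2}$$

**Proof.** The rule (3.1) says exactly that each denominator in (3.2) exceeds its nonnegative numerator. The inequalities

$$r+(\theta-\omega)t>0,\qquad 2\theta t\le\mu^2\big(r+(\theta-\omega)t\big)$$

are affine in $t$ and hold at $t=0$ and $t=t_A$. They therefore hold at every eigenvalue of $\beta A^TA$. Thus $G_x\succ0$ and $2\theta\beta A^TA\preceq\mu^2G_x$. In the same way, $G_y\succ0$ and $(1+\theta)\beta B^TB\preceq\mu^2G_y$.

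Put $\rho^2=\|e_x\|_{G_x}^2+\|e_y\|_{G_y}^2$. Since $\theta\in\{0,1\}$,

$$\beta\|h^k\|^2\le2\theta\beta\|Ae_x\|^2+(1+\theta)\beta\|Be_y\|^2\le\mu^2\rho^2 .$$

By (2.3), $|\sigma_k|\le\mu\rho\,\|e_\lambda\|/\sqrt\beta\le\frac\mu2\big(\rho^2+\|e_\lambda\|^2/\beta\big)=\frac\mu2\|e^k\|_G^2$. $\square$

**Remark 3.2** The factor $\theta+\omega$ equals $2,1,1,0$ for PDM1, PDM2, ADM1, ADM2. Formulas (3.1) and (3.2) thus give exactly the restrictions and the values of $\mu$ in [8, Table 2]. These restrictions are sufficient but not optimal; see [1, 10] for larger ranges for exact PDM1 in convex minimization.

## 4 Convergence

In this section, $\{u^k\}$ is generated by any one of Algorithms 1–4 with any method of Table 1, and (A1), (A2) and the Condition hold. We set $\nu_k=0$ except in Algorithm 2.

### 4.1 The contraction inequality

Consider the quadratic function

$$\Psi(w)=\|w-u^k\|_W^2+2\alpha\{(w-\tilde u^k)^Tv+\sigma_k\}.$$

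Up to a constant, it equals $\|w-(u^k-\alpha W^{-1}v)\|_W^2$. Hence $u^{k+1}$ is its minimizer over $S$, with the data in Table 2.

**Table 2.** The four algorithms as quadratic programs

| Algorithm | $S$ | $W$ | $\alpha$ | $v$ |
|---|---|---|---|---|
| 1, 2 | $\Re^n$ | $G$ | $1$ | $d^k-\xi^k=Ge^k$ |
| 3 | $\Re^n$ | $G$ | $\alpha_k$ | $d^k$ |
| 4 | $\Omega$ | $I$ | $\alpha_k$ | $q^k$ |

**Lemma 4.1** *There is $c>0$ such that, for all $k$ and all $u^*\in\Omega^*$,*

$$\|u^{k+1}-u^*\|_W^2+c\|e^k\|_G^2\le\|u^k-u^*\|_W^2+\nu_k^2\|u^{k+1}-u^*\|_W^2 . \tag{4.1}$$

**Proof.** Expand $\Psi$ about its minimizer $u^{k+1}$. Since $S$ is convex and contains $u^*$, the linear term $\nabla\Psi(u^{k+1})^T(u^*-u^{k+1})$ is nonnegative. Therefore

$$\|u^{k+1}-u^*\|_W^2\le\Psi(u^*)-\Psi(u^{k+1}). \tag{4.2}$$

Moreover, (2.2), (2.3) and the monotonicity of $F$ give

$$(u^*-\tilde u^k)^Td^k+\sigma_k\le(u^*-\tilde u^k)^Tq^k+\sigma_k=(u^*-\tilde u^k)^TF(\tilde u^k)\le0. \tag{4.3}$$

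It remains to bound the two values in (4.2).

*Algorithms 1 and 2.* Here $u^{k+1}=\tilde u^k$, so $\Psi(u^{k+1})=\|e^k\|_G^2+2\sigma_k\ge(1-\mu)\|e^k\|_G^2$. By (4.3), the Cauchy–Schwarz inequality and (2.5),

$$\Psi(u^*)-\|u^k-u^*\|_G^2\le2(\tilde u^k-u^*)^T\xi^k\le\nu_k^2\|\tilde u^k-u^*\|_G^2+\frac{1-\mu}{2}\|e^k\|_G^2 .$$

This proves (4.1) with $c=(1-\mu)/2$.

*Algorithms 3 and 4.* By (4.3), $\Psi(u^*)\le\|u^k-u^*\|_W^2$. For $w\in S$, replacing $v$ by $d^k$ does not increase $\Psi(w)$; for Algorithm 4, this is (2.2). Completing the square, we get, for every $w\in S$,

$$\begin{aligned}\Psi(w)&\ge\|w-u^k\|_W^2+2\alpha_k(w-u^k)^Td^k+2\alpha_k\varphi_k\\
&\ge2\alpha_k\varphi_k-\alpha_k^2\|d^k\|_{W^{-1}}^2=\gamma(2-\gamma)\frac{\varphi_k^2}{\|d^k\|_{W^{-1}}^2}.\end{aligned}$$

By (2.7) and the equivalence of norms, the last expression is at least $c\|e^k\|_G^2$ for a constant $c>0$. Taking $w=u^{k+1}$ proves (4.1). $\square$

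### 4.2 Cluster points

The next lemma is immediate for continuous operators. The rest of its proof, an argument in the manner of Minty [12], serves only to dispense with continuity.

**Lemma 4.2** *If $e^k\to0$, then every cluster point $\bar u=(\bar x,\bar y,\bar\lambda)$ of $\{u^k\}$ lies in $\Omega^*$.*

**Proof.** We have $\eta^k\to0$ by its definition, and $d^k\to0$ by (2.5) or (2.6). Along a subsequence, $\tilde u^k\to\bar u$, so $\bar u\in\Omega$. Along that subsequence, monotonicity and (2.2) give, for every $w\in\Omega$,

$$(w-\tilde u^k)^TF(w)\ge(w-\tilde u^k)^TF(\tilde u^k)\ge(w-\tilde u^k)^T(d^k-\eta^k)\to0 .$$

If $f$ and $g$ are continuous, the limit of the middle term shows that $\bar u\in\Omega^*$.

Otherwise, the limit of the left term gives

$$(w-\bar u)^TF(w)\ge0,\quad\forall w\in\Omega, \tag{4.4}$$

and (2.1c) gives $A\bar x+B\bar y=b$. By (A2), the exact subproblems at $\bar u$ have a solution $(x',y')$. There $p_x=\bar\lambda-(1-\omega)\beta A(x'-\bar x)$. With $R=rI+(1-\omega)\beta A^TA\succ0$, (2.1a) reads

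$$(x-x')^T\{f(x')-A^T\bar\lambda+R(x'-\bar x)\}\ge0,\quad\forall x\in\mathcal X. \tag{4.5}$$

Adding (4.5) at $x=\bar x$ to (4.4) at $w=(x',\bar y,\bar\lambda)$ yields $\|x'-\bar x\|_R^2\le0$. Hence $x'=\bar x$, and (4.5) is the $x$-part of (1.1) at $\bar u$. Now $p_y=\bar\lambda-(1-\omega)\beta B(y'-\bar y)$, and the same argument gives the $y$-part. The $\lambda$-part is $A\bar x+B\bar y=b$. $\square$

### 4.3 The convergence theorem

The following statement contains Theorems 4.2, 4.4, 4.9 and 4.13 of [8].

**Theorem 4.3** *Assume (A1), (A2) and the Condition; the last holds in particular under (3.1), with $\mu$ given by (3.2). Then, for each method of Table 1, every sequence $\{u^k\}$ generated by Algorithm 1, 2, 3 or 4 converges to a solution of (1.1).*

**Proof.** Choose $k_0$ with $\sum_{k\ge k_0}\nu_k^2\le\frac12$. Let $u^*\in\Omega^*$ and $k_0\le j\le l$, and put $D=\max_{j\le i\le l}\|u^i-u^*\|_W^2$. Summing (4.1) gives

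$$\|u^i-u^*\|_W^2+c\sum_{k=j}^{i-1}\|e^k\|_G^2\le\|u^j-u^*\|_W^2+\frac D2,\qquad j\le i\le l.$$

Maximizing over $i$ shows that $D\le2\|u^j-u^*\|_W^2$. Consequently,

$$\|u^l-u^*\|_W^2+c\sum_{k=j}^{l-1}\|e^k\|_G^2\le2\|u^j-u^*\|_W^2 . \tag{4.6}$$

With $j=k_0$, this shows that $\{u^k\}$ is bounded and $e^k\to0$. By Lemma 4.2, a subsequence converges to some $\bar u\in\Omega^*$. Now take $u^*=\bar u$ in (4.6) and let $j$ run through that subsequence. The right side tends to zero, so the whole sequence converges to $\bar u$. $\square$

**Remark 4.4** The proofs in [8] for Algorithms 3 and 4 rest on lower bounds for $\alpha_k$, obtained under the additional restriction $\nu\le2\sqrt{1-\mu}$ (Lemmas 4.7 and 4.11 there). Theorem 4.3 holds for every $\nu\in(0,1)$.

**Remark 4.5** For continuous $f$ and $g$, the proof uses Table 1 only through three facts: the form (2.2), the independence of $\sigma_k$ from $u^*$, and a bound $\|\eta^k\|\le C\|e^k\|$. It therefore applies to any other choice of $(p_x,p_y)$ that has these properties and satisfies the Condition. The independence is needed only to define the step sizes of Algorithms 3 and 4.

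**Remark 4.6** In (A2), solvability along the iterates alone would not suffice. Let $\mathcal X=[0,\infty)\times\Re$, with $f(x)=(x_1,0)$ for $x_1>0$ and $f(0,x_2)=(-|x_2|,0)$. Let $\mathcal Y=\Re$, $g=0$, $A=0$, $B=1$ and $b=0$. Then $f$ is monotone and $\Omega^*=\{0\}$. From $x^0=(1,1)$ and $y^0=\lambda^0=0$, Algorithm 1 produces $x^k=\big((\tfrac{r}{1+r})^k,1\big)$ and $y^k=\lambda^k=0$. The limit is not a solution.

## 5 Conclusions

Under (A1), (A2) and the Condition, the sixteen combinations of method and updating rule in the framework of He and Yuan converge for one reason. Each new iterate minimizes a quadratic function whose optimal value is at least a fixed multiple of $\|u^k-\tilde u^k\|_G^2$. At any solution, that function is at most the current squared distance to the solution, up to the error term of Algorithm 2. The Condition itself follows from the single rule (3.1), in which parallel computation and freezing a variable each add one unit to the factor $\theta+\omega$.
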